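\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Approximately optimal dynamic prices for\\ arbitrary matroid rank valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a seller who knows the valuations of all buyers, but has to post item prices without knowing who arrives next. It is open whether such dynamic prices can always achieve optimal social welfare when the valuations are matroid rank functions. We show that, for any number of buyers and arbitrary matroids, a deterministic scheme achieves an $e/(e+1)>0.731$ fraction of the optimum in every arrival order, and that the ratio $0.73$ is attainable in polynomial time. The general guarantee previously known in this model was $1/2$, and static prices cannot guarantee more than $2/3$. For weighted rank functions, we obtain the ratio $2/3$ when the buyers share one weight function, and $2/(2+R)$ when the positive weights of each item differ by a factor of at most $R\le 2$. For unrestricted weights, we obtain $2/3$ of the revenue of any envy-free outcome, up to an arbitrarily small loss. The proofs rest on a simultaneous greedy theorem, which finds one ordering of the items whose greedy bases in several matroids all satisfy their own approximation guarantees.
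\end{abstract}

\section{Introduction}

In a combinatorial market, a set $S$ of indivisible items is to be divided among $k$ buyers with known valuations $v_1,\dots,v_k:2^S\to\mathbb{R}_+$. The \emph{social welfare} of an allocation is the total value that the buyers receive. The seller does not assign the items, but only posts prices $p:S\to\mathbb{R}_+$. The buyers arrive one by one, and buyer $i$ takes a set $X$ of unsold items that maximizes $v_i(X)-p(X)$. In a \emph{dynamic pricing scheme}, a notion due to Cohen-Addad, Eden, Feldman and Fiat~\cite{CEFF}, the prices may be revised after each purchase. The next buyer is chosen by an adversary who has seen the new prices.

Cohen-Addad et al.\ asked whether every market with gross substitutes valuations has a scheme that achieves optimal welfare. The case of weighted matroid rank functions is the question that led B\'erczi, Mendoza-Cadena and Varga~\cite{BMV} to inverse optimization with multiple weight functions. In their problem, a single vector $p$ has to make a prescribed solution optimal for each of $w_1-p,\dots,w_k-p$. In pricing, a single vector again has to serve $k$ optimization problems, but the solutions are not prescribed. They have to be chosen together with $p$, and each of them has to leave enough for the other buyers.

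The difficulty is already present without weights. A buyer with a matroid rank valuation, facing distinct prices between $0$ and $1$, takes the greedy basis in the order of increasing prices. Hence we need one ordering of the items whose greedy bases in $k$ unrelated matroids are all good at once. The aim of this paper is to construct such orderings with no assumption on the matroids or on their number.

\paragraph{Previous work.}
Optimal dynamic prices exist for unit-demand buyers~\cite{CEFF}. For multi-demand valuations, that is, weighted rank functions of uniform matroids, Berger, Eden and Feldman~\cite{BEF} handled three buyers, B\'erczi, B\'erczi-Kov\'acs and Sz\"ogi~\cite{BBS} handled buyers of demand two, and Pashkovich and Xie~\cite{PX} handled four buyers. For two buyers with matroid rank valuations, the existence of optimal prices is a conjecture of D\"utting and V\'egh. B\'erczi, Kakimura and Kobayashi~\cite{BKK} proved it when one matroid is a partition matroid or both are strongly base orderable, and they reduced a weighted form of the conjecture to the unweighted one.

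For arbitrary matroids and any number of buyers, the best published guarantee that we know of is $1/2$. It is given by the static prices of Feldman, Gravin and Lucier~\cite{FGL}, which apply to all submodular valuations. Eden, Feige and Feldman~\cite{EFF} improved it to $0.51$ for matroids of rank one. Even for these matroids, static prices cannot guarantee more than $2/3$~\cite{CEFF}. If the prices are random and the arrival order is fixed before they are drawn, then a random ordering of the items gives $1-1/e$ in expectation, see~\cite{KVV} for rank one and~\cite{HJPSZ} for general matroids. That bound does not apply when the adversary sees the prices.

\paragraph{Our results.}
Our main result, Theorem~\ref{thm:rank}, states that every market with matroid rank valuations has a deterministic dynamic pricing scheme with welfare at least
\[
\frac{e}{e+1}\cdot\OPT\approx 0.731\cdot\OPT .
\]
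Any smaller constant can be attained in polynomial time. Thus dynamic prices guarantee more for arbitrary matroids than static prices can guarantee for matroids of rank one.

We then turn to weighted rank functions, still with arbitrary matroids. When the buyers have the same weight function, we achieve $2/3$ of the optimal welfare (Theorem~\ref{thm:one}). When their weight functions differ, but the positive weights of each item are within a factor $R\le 2$ of each other, we achieve $2/(2+R)$ (Theorem~\ref{thm:multiple}). With no restriction on the weights, we can come arbitrarily close to $2/3$ of the revenue of any envy-free outcome (Theorem~\ref{thm:revenue}). We do not settle whether optimal welfare is always achievable, and for unrestricted weights we do not improve the welfare guarantee of $1/2$.

All of these results are derived from Theorem~\ref{thm:greedy}, which runs the greedy algorithm in $k$ matroids along one common ordering. Besides the ordering, its proof maintains a reference allocation. A buyer may object to an item being placed next if it is worse for her than the reference item that it would replace. If every item meets an objection, then the objections contain a cycle, and we exchange along this cycle in the reference allocation. The reference becomes worse for every buyer involved, so it becomes easier to match, while it still covers the same items.

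The cyclic exchange resembles the top trading cycles of Shapley and Scarf~\cite{SS}, with the preferences reversed. For a single buyer, our charging argument is that of Fisher, Nemhauser and Wolsey~\cite{FNW} for the greedy algorithm. The geometric weights and the exponential potential are borrowed from the analysis of online $b$-matching, where they go back to Kalyanasundaram and Pruhs~\cite{KP}.

\medskip

Section~\ref{sec:prelim} collects notation and the known results that we use. The simultaneous greedy theorem is proved in Section~\ref{sec:greedy}. It is applied to rank valuations in Section~\ref{sec:rank} and to weighted rank valuations in Section~\ref{sec:weighted}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic notation.}
We write $[k]=\{1,\dots,k\}$. Set difference is denoted by $X-Y$, and we use $X+y$ and $X-y$ for adding and deleting one element. The characteristic vector of $X$ is $\chi_X$. For a function $w$, we put $w(X)=\sum_{s\in X}w(s)$.

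\paragraph{Matroids.}
We refer to~\cite{Sch} for basic matroid theory. In algorithmic statements, matroids are given by independence oracles and weights are rational. If $D$ is a basis and $y\notin D$, then $C(D,y)$ denotes the unique circuit in $D+y$. Given an ordering of a spanning set, the \emph{greedy basis} consists of the elements that are not spanned by their predecessors. It is the unique maximum weight independent set for any positive weight function that strictly decreases along the ordering.

Let $M$ be a matroid on $S$ with rank function $r$, and let $Z$ be a set of at least $|S|$ new elements. The \emph{padding} of $M$ is the matroid on $S\cup Z$ whose bases are the sets $I\cup Y$, where $I$ is independent in $M$, $Y\subseteq Z$ and $|I|+|Y|=r(S)$. It is a truncation of the direct sum of $M$ and a free matroid. The set $S$ is spanning in the padding, and the restriction to $S$ is $M$.

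\paragraph{Markets.}
Let $K$ be the set of buyers, and let buyer $i$ have a matroid $M_i$ on $S$ with rank function $r_i$. She has a \emph{matroid rank valuation} if $v_i=r_i$. She has a \emph{weighted matroid rank valuation} with weight function $w_i:S\to\mathbb{R}_+$ if
\[
v_i(X)=\max\{w_i(I)\mid I\subseteq X\text{ is independent in }M_i\}.
\]
An \emph{allocation} is a family of disjoint sets $A_i$, with $A_i$ independent in $M_i$. For $J\subseteq K$ and $X\subseteq S$, let $W(J,X)$ be the maximum welfare of an allocation of items of $X$ to buyers of $J$. Thus $\OPT=W(K,S)$. This quantity can be computed by weighted matroid intersection. All guarantees below hold for every arrival order and every choice of utility-maximizing sets.

For rank valuations, $W$ is described by the matroid union theorem, see~\cite[Chapter~42]{Sch}.

\begin{thm}[Edmonds, Nash-Williams]\label{thm:union}
The sets $\bigcup_{i\in J}I_i$, with $I_i$ independent in $M_i$, are the independent sets of a matroid. The rank of $X$ in this matroid is
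\[
\min\Big\{|X-Y|+\sum_{i\in J}r_i(Y)\Bigm| Y\subseteq X\Big\}.
\]
\end{thm}

For a positive integer $q$, let $\cP_q(J,X)$ be the set of vectors $z:X\to\{0,1,\dots,q\}$ of the form
\[
z=\sum_{i\in J}\sum_{j\in[q]}\chi_{I_i^j},\qquad\text{where } I_i^j\subseteq X\text{ is independent in }M_i.
\]

\begin{lem}\label{lem:fill}
Suppose that the buyers have matroid rank valuations. For every $z\in\cP_q(J,X)$ there is a $z'\in\cP_q(J,X)$ such that $z'\ge z$, and $z'(s)=q$ whenever $W(J,X-s)<W(J,X)$.
\end{lem}
\begin{proof}
Replace each item by $q$ parallel copies, and take the union of $q$ copies of each of the resulting matroids. A vector belongs to $\cP_q(J,X)$ if and only if it counts the copies in an independent set of this union. The minimum in Theorem~\ref{thm:union} is attained on a union of parallel classes, so the set of all copies of a set $Y\subseteq X$ has rank $qW(J,Y)$. Extend an independent set belonging to $z$ to a basis of the copies of $X$, and let $z'$ count the copies in this basis. Then
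\[
z'(s)=z'(X)-z'(X-s)\ge qW(J,X)-qW(J,X-s)
\]
for every $s\in X$, as required.
\end{proof}

The vector $z'$ and its decomposition into independent sets can be found by the matroid union algorithm.

For weighted valuations we need two more facts. Weighted matroid rank functions are gross substitutes~\cite{Shi}, this class is closed under taking the optimal welfare of a group of buyers~\cite{LLN}, and its members are submodular~\cite{GS}. This gives the first one.

\begin{thm}\label{thm:submod}
For weighted matroid rank valuations, the function $X\mapsto W(J,X)$ is submodular for every $J\subseteq K$.
\end{thm}

The second is Frank's weight-splitting theorem~\cite{Fra}, applied to the direct sum of the $M_i$ and the partition matroid that allows one copy of each item.

\begin{thm}[Frank]\label{thm:frank}
For any functions $u_i:S\to\mathbb{R}$, there are an allocation $(A_i)_{i\in K}$ maximizing $\sum_i u_i(A_i)$ and a vector $p:S\to\mathbb{R}_+$ such that each $A_i$ maximizes $u_i-p$ over the independent sets of $M_i$. Both can be found in polynomial time, and $p$ can be chosen integral if the $u_i$ are integral.
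\end{thm}

\section{Simultaneous greedy bases}\label{sec:greedy}

A \emph{score function} on $S$ assigns a number $\gamma(s,X)\ge0$ to every $X\subseteq S$ and $s\in S-X$, in such a way that
\[
\gamma(s,X)\ge\gamma(s,Y)\qquad\text{whenever }X\subseteq Y\subseteq S-s.
\]
The marginal values of a monotone submodular function are an example. For an ordered set $F\subseteq S$, the \emph{score of $s$ with respect to $F$} is $\gamma(s,F)$ if $s\notin F$. If $s\in F$, it is $\gamma(s,X)$, where $X$ is the set of predecessors of $s$ in $F$. So when elements are appended to $F$, the scores of the members of $F$ stay fixed and the other scores can only decrease.

\begin{thm}\label{thm:greedy}
Let $S$ and $Z$ be disjoint finite sets, let $q$ be a positive integer, and put $\beta=1+1/q$. For $i\in[k]$, let $M_i$ be a matroid on $S\cup Z$ in which $S$ is spanning, let $\gamma_i$ be a score function on $S$, and let $B_i^1,\dots,B_i^q$ be bases of $M_i$. Then there are an ordering of $S$ and bases $D_i^j$ of $M_i$ such that
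\begin{equation}\label{eq:load}
\sum_{i\in[k]}\sum_{j\in[q]}\chi_{D_i^j}=\sum_{i\in[k]}\sum_{j\in[q]}\chi_{B_i^j},
\end{equation}
and, for every $i\in[k]$,
\begin{equation}\label{eq:greedy}
\sum_{\substack{s\in F_i\\ m_i(s)<q}}g_i(s)\ \ge\ \sum_{s\in S-F_i}\big(\beta^{m_i(s)}-1\big)\,g_i(s).
\end{equation}
Here $F_i$ is the greedy basis of $M_i$, $g_i(s)$ is the $\gamma_i$-score of $s$ with respect to $F_i$, and $m_i(s)$ is the number of indices $j$ with $s\in D_i^j$. Given oracles for the score functions, the ordering and the bases can be found in time polynomial in $k$, $q$ and $|S\cup Z|$.
\end{thm}

\begin{proof}
We build the ordering from left to right. Let $L$ be the sequence of items placed so far, let $F_i$ be the greedy basis of $L$ in $M_i$, and let $g_i$ denote the scores with respect to the current $F_i$. We maintain bases $D_i^j$ satisfying~\eqref{eq:load}. Initially $L$ is empty and $D_i^j=B_i^j$.

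For every $i\in[k]$ and $s\in S$, we keep the $m_i(s)$ indices $j$ with $s\in D_i^j$ in a stack, initially in an arbitrary order. Each pair $(i,j)$ gets the weight function
\[
\pi_i^j(s)=\begin{cases}
\beta^{h}g_i(s) & \text{if $s\in S\cap D_i^j$ and $h$ indices lie below $j$ in the stack,}\\
\beta^{m_i(s)}g_i(s) & \text{if $s\in S-D_i^j$,}\\
0 & \text{if $s\in Z$.}
\end{cases}
\]
Thus an item outside $D_i^j$ has the weight that it would receive if $j$ were put on top of its stack. The invariant is that, for every pair $(i,j)$,
\begin{equation}\label{eq:inv}
\pi_i^j(B)\ge\pi_i^j(D_i^j)\qquad\text{for every basis $B$ of $M_i$ with }F_i\subseteq B\subseteq F_i\cup D_i^j.
\end{equation}
It holds at the start, when $D_i^j$ is the only such basis. In the next two claims we fix a pair $(i,j)$ satisfying~\eqref{eq:inv} and omit the indices.

\begin{claim}\label{cl:lower}
Property~\eqref{eq:inv} is preserved by any change of $\pi$ that keeps the weights on $F$ and does not increase the weights on $D$.
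\end{claim}
\begin{proof}
We have $\pi(B)-\pi(D)=\pi(B-D)-\pi(D-B)$, and $B-D\subseteq F$.
\end{proof}

Let $y\in S-L$ be an item that is not in $D$ and is not spanned by $F$. Since $F$ spans $L$, the set $C(D,y)-y-L$ is nonempty. We call its heaviest element the \emph{partner} of $y$. Ties are broken according to a fixed linear order of $S\cup Z$.

\begin{claim}\label{cl:partner}
Let $x$ be the partner of $y$, and let $B$ be a basis with $F+y\subseteq B\subseteq (F\cup D)+y$. Then
\[
\pi(B)\ge\pi(D)-\pi(x)+\pi(y).
\]
\end{claim}
\begin{proof}
The set $C(D,y)-y$ spans $y$, while $B-y$ does not. Hence some $x'\in C(D,y)-y$ is not spanned by $B-y$. As $B-y$ contains $F$, it spans $L$. Therefore $x'\notin L$, and so $\pi(x')\le\pi(x)$. The claim follows by applying~\eqref{eq:inv} to the basis $B-y+x'$.
\end{proof}

We say that the pair $(i,j)$ \emph{objects to} $y$ if $y$ has a partner $x$ with respect to this pair and $\pi_i^j(x)>\pi_i^j(y)$. In this case $x$ has positive weight, so $x\in S-L$. As long as $L$ does not contain all of $S$, we perform one of two steps.

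\medskip\noindent\emph{Placement step: no pair objects to some $y\in S-L$.}
Append $y$ to $L$. If $F_i$ spans $y$, then nothing changes for $i$. Otherwise $F_i$ becomes $F_i+y$. We first check~\eqref{eq:inv} for $F_i+y$ with the old weights. If $y\in D_i^j$, it is a special case of the old invariant. If $y\notin D_i^j$, it follows from Claim~\ref{cl:partner}, as $(i,j)$ does not object to $y$. Updating the scores keeps the weights on $F_i+y$ and increases no weight, so the invariant holds by Claim~\ref{cl:lower}.

\medskip\noindent\emph{Exchange step: every $y\in S-L$ meets an objection.}
For each $y$, choose an objecting pair, and let $x(y)$ be the corresponding partner. The map $y\mapsto x(y)$ sends $S-L$ to itself, so it has a cycle. For every $y$ on this cycle, replace $x(y)$ by $y$ in the basis of the pair chosen for $y$. Each item of the cycle enters one basis and leaves another, so~\eqref{eq:load} is preserved.

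We show that the new sets are bases and satisfy~\eqref{eq:inv} with the old weights. Fix a pair, and let $(y_1,x_1),\dots,(y_t,x_t)$ be the exchanges that it performs. The partners $x_1,\dots,x_t$ are distinct, and we number them from the heaviest to the lightest, using the same tie-breaking as before. By the choice of $x_\ell$, the circuit $C(D,y_\ell)$ contains none of $x_1,\dots,x_{\ell-1}$. Hence, if we perform the exchanges in this order, then $y_\ell$ still has the same circuit and the same partner when its turn comes. It is therefore enough to consider a single exchange $D'=D-x+y$. The set $D'$ is a basis, and
\[
\pi(D')=\pi(D)-\pi(x)+\pi(y)<\pi(D).
\]
Let $B$ be a basis with $F\subseteq B\subseteq F\cup D'$. If $y\in B$, then $\pi(B)\ge\pi(D')$ by Claim~\ref{cl:partner}. If $y\notin B$, then $\pi(B)\ge\pi(D)>\pi(D')$ by the old invariant.

Finally we update the stacks. When an item enters $D_i^j$, we put $j$ on top of the corresponding stack. After this, we delete the indices belonging to the bases that the items have left. No element of a new basis gains weight, and the weights on $L$ do not change. The invariant thus holds by Claim~\ref{cl:lower}.

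\medskip
Between two placement steps the scores are fixed, so for each $i$ the weights belong to a fixed set of at most $(q+1)|S|+1$ numbers. Give every element of every basis the position of its weight in the increasing order of this set. The sum of these positions is $O(kq^2|S|^2)$, and every exchange step decreases it. Hence the procedure ends after polynomially many steps.

At the end $F_i$ is a basis of $M_i$, because $S$ is spanning. Taking $B=F_i$ in~\eqref{eq:inv} gives $\pi_i^j(F_i-D_i^j)\ge\pi_i^j(D_i^j-F_i)$. Summing over $j$, we obtain
\[
\sum_{s\in F_i}\big(q-m_i(s)\big)\beta^{m_i(s)}g_i(s)
\ \ge\ \sum_{s\in S-F_i}\ \sum_{h=0}^{m_i(s)-1}\beta^h g_i(s)
\ =\ q\sum_{s\in S-F_i}\big(\beta^{m_i(s)}-1\big)g_i(s).
\]
For $0\le m\le q$ we have $(1-m/q)\beta^m\le e^{-m/q}e^{m/q}=1$, and the left-hand side of this inequality is $0$ when $m=q$. Dividing by $q$ yields~\eqref{eq:greedy}.
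\end{proof}

\begin{rem}
Suppose that $S$ can be partitioned into bases of $M_1,\dots,M_k$, and let $f_1,\dots,f_k$ be monotone submodular functions with $f_i(\emptyset)=0$. Apply the theorem with $q=1$ and $Z=\emptyset$, using the marginal values as scores. By submodularity, \eqref{eq:greedy} gives $f_i(F_i)\ge f_i(D_i^1\cup F_i)-f_i(F_i)$. So a single ordering satisfies $f_i(F_i)\ge f_i(D_i^1)/2$ for all $i$, where $D_1^1,\dots,D_k^1$ is again a partition into bases.

In particular, for rank valuations let $f_i(X)=|X|-W(K-i,S)+W(K-i,S-X)$. Then $f_i(D_i^1)=|D_i^1|=|F_i|$. Hence the removal of $F_i$ costs the other buyers at most $|F_i|/2$. The conjecture of D\"utting and V\'egh says that for $k=2$ this cost can be made zero.
\end{rem}

\section{Pricing problem with matroid rank valuations}\label{sec:rank}

In this section $v_i=r_i$ for every buyer. Fix a positive integer $q$, and put
\[
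\beta=1+\frac1q,\qquad b=\beta^q.
\]
Along with the sets $K$ and $S$ of remaining buyers and items, the seller keeps a vector $z\in\cP_q(K,S)$. We use the potential
\[
\Phi(K,S,z)=W(K,S)+b\,\Psi(z),\qquad\text{where}\quad\Psi(z)=\sum_{s\in S}\big(1-\beta^{-z(s)}\big).
\]
The two terms complement each other. When a buyer takes an item that the others cannot replace, the first term loses an extra unit. We choose the scores so that each such item reduces the loss in $\Psi$ by at least $1/b$.

\begin{lem}\label{lem:step}
For every $z\in\cP_q(K,S)$ there are prices with the following property. If buyer $i$ arrives and buys $F_i$, then some $z'\in\cP_q(K-i,S-F_i)$ satisfies
\[
\Phi(K,S,z)-\Phi(K-i,S-F_i,z')\le(b+1)\,v_i(F_i).
\]
\end{lem}
\begin{proof}
Write $z=\sum_{i,j}\chi_{I_i^j}$, and complete each $I_i^j$ with padding elements to a basis $B_i^j$ of the padding of $M_i$. Define
\[
\gamma_i(s,X)=\begin{cases}
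\beta^{-z(s)} & \text{if } W(K-i,S-X-s)=W(K-i,S-X),\\
0 & \text{otherwise.}
\end{cases}
\]
This is a score function, since $W(K-i,\cdot)$ is a matroid rank function. Apply Theorem~\ref{thm:greedy} to the paddings, and post prices in the interval $(0,1)$ that strictly increase along the resulting ordering. If buyer $i$ arrives, then her unique best set is the greedy basis $F_i$, and $v_i(F_i)=|F_i|=r_i(S)$.

Let $H=\{s\in F_i\mid g_i(s)=0\}$. Delete the elements of $F_i$ from $S$ one by one, in their order. The value of $W(K-i,\cdot)$ drops by one at the elements of $H$, and is unchanged at the others. As $W(K,S)\le W(K-i,S)+r_i(S)$, we get
\begin{equation}\label{eq:lossW}
W(K,S)-W(K-i,S-F_i)\le|F_i|+|H|.
\end{equation}

By~\eqref{eq:load}, the vector $z-m_i$ is the sum of the characteristic vectors of the independent sets $D_\ell^j\cap S$ with $\ell\ne i$. Its restriction to $S-F_i$ therefore belongs to $\cP_q(K-i,S-F_i)$. Let $z'$ be obtained from this restriction by Lemma~\ref{lem:fill}, and consider an item $s\in S-F_i$. If $g_i(s)=0$, then $z'(s)=q\ge z(s)$. Otherwise $g_i(s)=\beta^{-z(s)}$ and $z'(s)\ge z(s)-m_i(s)$. In both cases,
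\[
\beta^{-z'(s)}-\beta^{-z(s)}\le\big(\beta^{m_i(s)}-1\big)g_i(s).
\]
Together with~\eqref{eq:greedy}, this gives
\begin{align}
\Psi(z)-\Psi(z')
&\le\sum_{s\in F_i}\big(1-\beta^{-z(s)}\big)+\sum_{s\in S-F_i}\big(\beta^{m_i(s)}-1\big)g_i(s)\notag\\
&\le\sum_{s\in F_i}\big(1-\beta^{-z(s)}+g_i(s)\big)\notag\\
&=|F_i|-\sum_{s\in H}\beta^{-z(s)}\notag\\
&\le|F_i|-\frac{|H|}{b},\label{eq:lossPsi}
\end{align}
where the last step uses $z\le q$. When we add $b$ times~\eqref{eq:lossPsi} to~\eqref{eq:lossW}, the terms with $|H|$ cancel, and we obtain the required inequality.
\end{proof}

\begin{thm}\label{thm:rank}
Every market with matroid rank valuations has a deterministic dynamic pricing scheme with welfare at least $\frac{e}{e+1}\OPT$. Moreover, for every positive integer $q$, a scheme with welfare at least $\frac{b}{b+1}\OPT$, where $b=(1+1/q)^q$, can be run in time polynomial in $|K|$, $|S|$ and $q$.
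\end{thm}
\begin{proof}
Take an optimal allocation $(A_i)_{i\in K}$ and start with $z=q\sum_i\chi_{A_i}$. The initial potential is
\[
\OPT+b\Big(1-\frac1b\Big)\OPT=b\cdot\OPT.
\]
Before each arrival, post the prices of Lemma~\ref{lem:step}, and afterwards replace $z$ by $z'$. When no buyer remains, the potential is $0$. Summing the inequalities of the lemma shows that the welfare is at least $\frac{b}{b+1}\OPT$. Each round needs one application of Theorem~\ref{thm:greedy} and polynomially many matroid union computations.

As $q$ grows, $b/(b+1)$ tends to $e/(e+1)$. For a given market we may thus choose $q$ so that the interval $\big[\frac{b}{b+1}\OPT,\frac{e}{e+1}\OPT\big)$ contains no integer. Since the welfare is an integer, the first statement follows.
\end{proof}

\begin{rem}
The choices $q=1$, $q=2$ and $q=100$ give the ratios $2/3$, $9/13$ and more than $0.73$. Beyond $2/3$, it is necessary to update the prices, as the following example of~\cite{CEFF} shows. Take three items, and for each pair of them a buyer who wants one item of the pair. Then $\OPT=3$, but any static prices give welfare at most $2$ for some arrival order and tie-breaking.
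\end{rem}

\section{Pricing problem with weighted matroid rank valuations}\label{sec:weighted}

Now buyer $i$ has a weight function $w_i$. We may assume that the items with $w_i(s)=0$ are loops of $M_i$, as this does not change $v_i$. The weights have \emph{spread at most $R$} if
\[
w_\ell(s)\le R\,w_i(s)\qquad\text{for all } i,\ell\in K\text{ and all }s\in S\text{ with }w_i(s)>0.
\]
This only compares weights of the same item. The weights of different items may be arbitrarily far apart. The results of this section use the following consequence of Theorem~\ref{thm:greedy}.

\begin{lem}\label{lem:weighted}
Suppose that the spread is at most $R$, where $1\le R\le2$, and let $T\subseteq S$. For $i\in K$, let $\widehat M_i$ be a matroid on $T\cup Z$ in which $T$ is spanning, and let $B_i$ be a basis of $\widehat M_i$. Assume that
\begin{enumerate}
\item[(a)] $B\cap T$ is independent in $M_i$ for every basis $B$ of $\widehat M_i$, and
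\item[(b)] whenever bases $D_i$ of $\widehat M_i$ satisfy $\sum_i\chi_{D_i}=\sum_i\chi_{B_i}$, the sets $D_i\cap T$ form an optimal allocation.
\end{enumerate}
Then one can find in polynomial time an ordering of $T$ such that, for every $i\in K$, the greedy basis $F_i$ of $\widehat M_i$ satisfies
\begin{equation}\label{eq:weighted}
w_i(F_i)\ge\frac{2}{2+R}\big(W(K,S)-W(K-i,S-F_i)\big).
\end{equation}
\end{lem}
\begin{proof}
Let $c_i(X)=W(K-i,S)-W(K-i,S-X)$ and $f_i(X)=2w_i(X)-c_i(X)$. Then $c_i\ge0$, and $f_i$ is submodular by Theorem~\ref{thm:submod}. Deleting an item $s$ lowers the optimal welfare by at most $\max_\ell w_\ell(s)$. Hence
\begin{equation}\label{eq:marginal}
f_i(X+s)-f_i(X)\ge(2-R)\,w_i(s)\ge0\qquad\text{if $s\notin X$ and $w_i(s)>0$.}
\end{equation}
Define $\gamma_i(s,X)=f_i(X+s)-f_i(X)$ if $w_i(s)>0$, and $\gamma_i(s,X)=0$ otherwise. Apply Theorem~\ref{thm:greedy} to the matroids $\widehat M_i$ with $q=1$.

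Fix $i$, put $D=D_i^1\cap T$, and omit the index $i$ from $F$, $f$, $g$, $c$ and $w$. By~(a), all items of $F\cup D$ have positive weight. As $\beta=2$, inequality~\eqref{eq:greedy} and submodularity give
\[
g(F-D)\ge g(D-F)\ge f(D\cup F)-f(F).
\]
Furthermore, $g(F)=f(F)$. Using~\eqref{eq:marginal} for the items of $F-D$ and for those of $F\cap D$, we obtain
\[
2f(F)\ge f(D\cup F)+g(F\cap D)\ge f(D)+(2-R)\,w(F).
\]
By the definition of $f$, this means that
\[
(2+R)\,w(F)\ge 2c(F)+2w(D)-c(D)\ge2\big(c(F)+w(D)-c(D)\big).
\]
By~(b) we have $W(K,S)\le w(D)+W(K-i,S-D)$. Therefore
\[
c(F)+w(D)-c(D)\ge W(K,S)-W(K-i,S-F),
\]
which proves~\eqref{eq:weighted}.
\end{proof}

To make the buyers follow an ordering $s_1,\dots,s_n$ of $T$, we use small discounts. Given positive prices $p$ on $T$, the \emph{discounted prices} are $p(s_t)-\varepsilon(n+1-t)$, where $\varepsilon>0$ is sufficiently small. The items outside $T$ are priced above all weights, so they are not bought. As the discounted prices are positive, every buyer takes an independent set.

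\subsection{Pricing problem with one weight function}

\begin{thm}\label{thm:one}
Suppose that the buyers have weighted matroid rank valuations with arbitrary matroids and a common weight function $w$. Then there is a polynomial-time dynamic pricing scheme with welfare at least $\frac23\OPT$.
\end{thm}
\begin{proof}
We may discard the items of weight zero. Let $T=S$, let $\widehat M_i$ be the padding of $M_i$, and obtain the bases $B_i$ by adding padding elements to the sets of an optimal allocation. Condition~(a) of Lemma~\ref{lem:weighted} is clear. Condition~(b) holds because the welfare of an allocation depends only on the union of its sets. Take the ordering given by the lemma with $R=1$, and post the discounted prices obtained from $p=w$. The utility of an independent set is then its total discount, so buyer $i$ buys $F_i$. We repeat this in the remaining market after each arrival. Summing~\eqref{eq:weighted} over the rounds proves the theorem.
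\end{proof}

\subsection{Pricing problem with multiple weight functions}

With several weight functions, we can no longer make all independent sets equally attractive. Instead, we apply Lemma~\ref{lem:weighted} to the sets that are tied at suitable prices.

Let $p:S\to\mathbb{R}_+$ and $T\subseteq S$, and consider the function $u=w_i-p$ on $T$. For $t\ge0$, let $M_i^t$ be the matroid on $\{s\in T\mid u(s)=t\}$ obtained by restricting $M_i$ to the items of $T$ with $u\ge t$ and contracting those with $u>t$. By the greedy algorithm, $I\subseteq T$ is an independent set of maximum $u$-weight if and only if it is the union of a basis of $M_i^t$ for each $t>0$ and an independent set of $M_i^0$. The \emph{demand matroid} $M_i(p,T)$ is the direct sum of the matroids $M_i^t$, with the items of negative $u$-weight added as loops.

Suppose that $p$ is positive on $T$, and that we post the discounted prices belonging to some ordering. Then buyer $i$ takes the independent set of maximum $u$-weight that has the largest total discount. This is the greedy basis of $M_i(p,T)$.

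\begin{thm}\label{thm:multiple}
Suppose that the buyers have weighted matroid rank valuations with arbitrary matroids and with weights of spread at most $R$, where $1\le R\le2$. Then there is a polynomial-time dynamic pricing scheme with welfare at least $\frac{2}{2+R}\OPT$.
\end{thm}
\begin{proof}
Choose $\eta>0$ so small that every allocation maximizing $\sum_i(w_i(A_i)-\eta|A_i|)$ is optimal. Apply Theorem~\ref{thm:frank} to the functions $w_i-\eta$, and add $\eta$ to the resulting prices. This gives an optimal allocation $(A_i)_{i\in K}$ and positive prices $p$ such that $A_i$ maximizes $w_i-p$ over the independent sets of $M_i$.

Put $T=\bigcup_iA_i$, and obtain $\widehat M_i$ from $M_i(p,T)$ by replacing the summand $M_i^0$ by its padding. The intersections of $T$ with the bases of $\widehat M_i$ are exactly the independent subsets of $T$ that maximize $w_i-p$. Hence condition~(a) of Lemma~\ref{lem:weighted} holds, and we can choose bases $B_i$ with $B_i\cap T=A_i$. If $\sum_i\chi_{D_i}=\sum_i\chi_{B_i}$ for some bases $D_i$, then the sets $D_i\cap T$ partition $T$, and
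\[
\sum_{i\in K} w_i(D_i\cap T)=p(T)+\sum_{i\in K}(w_i-p)(D_i\cap T)=p(T)+\sum_{i\in K}(w_i-p)(A_i)=W(K,S).
\]
So condition~(b) holds as well. Post the discounted prices belonging to $p$ and the ordering of the lemma. Buyer $i$ buys the greedy basis of $M_i(p,T)$, which is $F_i$. The remaining market again has spread at most $R$, and summing~\eqref{eq:weighted} over the rounds gives the bound.

For the running time, scale the weights to be integers. We can then take $\eta=1/(|S|+1)$. The prices $p$ can be chosen to be integer multiples of $\eta$, and $\varepsilon=\eta^3$ is small enough.
\end{proof}

For revenue, no bound on the spread is needed, because a price vector is a weight function common to all buyers. An \emph{envy-free outcome} consists of prices $p:S\to\mathbb{R}_+$ and disjoint sets $X_i$ such that $X_i$ maximizes $v_i(X)-p(X)$ over all $X\subseteq S$. Its \emph{revenue} is $\sum_ip(X_i)$.

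\begin{thm}\label{thm:revenue}
Suppose that the buyers have arbitrary weighted matroid rank valuations, and that some envy-free outcome has revenue $\rho$. Then for every $\delta>0$ there is a dynamic pricing scheme with revenue at least $\frac23\rho-\delta$.
\end{thm}
\begin{proof}
Let $p$ and $(X_i)_{i\in K}$ be the outcome. For $J\subseteq K$ and $T\subseteq S$, let $V(J,T)$ be the optimal welfare of the auxiliary market on $T$ in which buyer $i\in J$ has the matroid $M_i(p,T)$ and the weight function $p$. We use the following monotonicity property. If $I\subseteq T'\subseteq T$ and $I$ is independent in $M_i(p,T)$, then $I$ is independent in $M_i(p,T')$. Indeed, fewer elements are contracted in each summand of the latter matroid.

Let $I_i\subseteq X_i$ be an independent set with $w_i(I_i)=v_i(X_i)$. By the choice of $X_i$, we have $p(I_i)=p(X_i)$, and $I_i$ maximizes $w_i-p$. Hence $I_i$ is independent in $M_i(p,S)$. We only offer the items of $T_0=\{s\in S\mid p(s)>0\}$. Monotonicity, applied to the sets $I_i\cap T_0$, shows that $V(K,T_0)\ge\rho$.

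Suppose that the buyers of $J$ and the items of $T\subseteq T_0$ remain. Apply Lemma~\ref{lem:weighted} to the auxiliary market as in the proof of Theorem~\ref{thm:one}, and post the discounted prices belonging to $p$ and the resulting ordering. If buyer $i$ arrives, she buys the greedy basis $F_i$ of $M_i(p,T)$. By~\eqref{eq:weighted} and monotonicity,
\[
p(F_i)\ge\tfrac23\big(V(J,T)-V(J-i,T-F_i)\big).
\]
Thus the items sold in all rounds have total $p$-value at least $\frac23\rho$. It remains to choose the discounts so that their sum is at most $\delta$.
\end{proof}

\begin{rem}
At $R=2$, the ratio of Theorem~\ref{thm:multiple} meets the static guarantee of $1/2$ from~\cite{FGL}. The spread enters only through~\eqref{eq:marginal}, which limits the harm that one purchased item can cause to the other buyers. We do not know whether $2/3$ of the optimal welfare can be guaranteed for arbitrary weights. Nor do we know of a market with weighted matroid rank valuations in which dynamic prices have to lose anything.
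\end{rem}

\end{document}
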